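\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bn}{\boldsymbol n}
\newcommand{\bN}{\boldsymbol N}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\bt}{\boldsymbol\theta}

\title{A short proof of the forward, backward and EM algorithms for regime-switching models with independent regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Electricity prices are often described by several independent processes, with a hidden Markov chain selecting the one that is seen each day. For $M$ regimes, $k$ of them AR(1), and observations at times $0,\dots,T$, Bean, Lewis and Nguyen showed that the likelihood, the state probabilities and the E-step of the EM algorithm can be computed exactly at cost $\mathcal O(M^2T^{k+1}k^k)$. We derive all of these computations from one telescoping product, which says that the hidden regime sequence, given the data, is a random walk run backward through a finite graph. The proof is self-contained, treats the exact and truncated algorithms together, and gives the bound $\mathcal O(M^2(T+1)^{k+1})$ with an absolute constant.
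\end{abstract}

\noindent\textit{Keywords}: Markov-switching time series, independent regimes, forward-backward algorithm, EM algorithm

\section{Introduction}

Wholesale electricity prices spend most of their time near a base level, jump far away from it, and then return abruptly. Markovian-regime-switching (MRS) models with \emph{independent regimes} describe this by giving the base level and the spikes separate processes, and letting a hidden Markov chain decide which one is observed \cite{huisman,janczura}. Estimating such a model is awkward. An observation from an autoregressive regime depends on the previous observation \emph{from that regime}, and we do not know which observation that was.

Bean, Lewis and Nguyen \cite{bln}, following the thesis of Lewis \cite{lewis}, overcame this by recording the time elapsed since each autoregressive regime was last seen. Their main result is a set of exact forward, backward and expectation-maximisation (EM) algorithms whose forward and backward passes have polynomial cost when the number of such regimes is fixed. The proof takes eight lemmas \cite[Lemmas 4--11]{bln}. These describe and count the reachable counter vectors, justify four probability calculations separately (forward, normalised forward, backward and two-step), and carry out three operation counts.

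We keep the counters and shorten the rest. The forward recursion is introduced as plain arithmetic on the edges of a graph, with no claim about what its numbers mean. Multiplying its defining equation along a path then gives both the likelihood and the conditional law of the \emph{entire} regime sequence. Every probability in \cite{bln} is a marginal of such a law, so the four calculations become one. Their case distinctions disappear, because we follow each edge to its head and never list the predecessors of a state. Reachability need not be studied, because unreachable vertices receive mass zero. The cost is the number of edges times the number of observations.

The rest of this section states the result and reviews earlier work. Section~\ref{sec:fwd} contains the forward algorithm and the one identity on which the proof rests. Section~\ref{sec:bwd} reads off the backward algorithm, Section~\ref{sec:em} reads off the EM algorithm, and Section~\ref{sec:conc} concludes.

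\subsection{The model and the result}\label{sec:model}

Let $\{R_t\}_{t\ge0}$ be a Markov chain on $\mathcal S=\{1,\dots,M\}$ with transition probabilities $p_{ij}$ and initial distribution $\boldsymbol\pi$. So that time $0$ needs no special treatment, put $R_{-1}=0$ and $p_{0j}=\pi_j$. Let $Y^1,\dots,Y^M$ be processes that are independent of one another and of the chain. We observe
\[
X_t=Y_t^{R_t},\qquad t=0,\dots,T,
\]
and write $\bx_{0:t}=(x_0,\dots,x_t)$ for the observed values. The first $k$ processes, where $1\le k\le M$, are AR(1):
\[
Y_t^j=\alpha_j+\phi_jY_{t-1}^j+\sigma_j\varepsilon_t^j,
\]
with independent standard normal innovations. The others are i.i.d. Until Section~\ref{sec:mstep} we use only that the first $k$ processes are Markov and that the densities below exist. The parameters are denoted by $\bt$, densities by $f^{\bt}$, and the likelihood by $L(\bt)=f^{\bt}(\bx_{0:T})$.

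For $j\le k$, define the counter $N_{t,j}=t-s$, where $s<t$ is the latest time with $R_s=j$, and $s=-1$ if there is none. Put $\bN_t=(N_{t,1},\dots,N_{t,k})$. An i.i.d.\ regime needs no counter, so for $j>k$ the symbols $N_{t,j}$ and $n_j$ simply stand for $1$. Define
\[
g_{t,j}(m)=
\begin{cases}
\text{density of $Y_t^j$ at $x_t$ given $Y^j_{t-m}=x_{t-m}$,} & j\le k \text{ and } m\le t,\\
\text{marginal density of $Y_t^j$ at $x_t$,} & \text{otherwise.}
\end{cases}
\]

The \emph{truncated model} with memory $D\le T+1$ \cite[Remark 4.1]{bln} replaces each counter by its minimum with $D$. It also replaces $g_{t,j}(D)$, for $j\le k$, by a chosen density in $x_t$, such as the stationary one. Given the past, this model draws $R_t=j$ with probability $p_{R_{t-1}j}$ and then draws $X_t$ from the density $g_{t,j}(N_{t,j})$. For the exact model we set $D=T+1$ and replace nothing.

Our unit of cost is an arithmetic operation, a table look-up, a logarithm, or an evaluation of $g$.

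\begin{theorem}\label{thm}
Suppose $L(\bt)>0$. The following can be computed exactly with $\mathcal O(M^2(T+1)^{k+1})$ operations:
\begin{enumerate}
\item[(i)] the loglikelihood $\log L(\bt)$;
\item[(ii)] for all $t\le T$, the distributions of $E_t:=(\bN_t,R_{t-1},R_t)$ given $\bx_{0:t-1}$, given $\bx_{0:t}$ and given $\bx_{0:T}$, that is, the prediction, filtered and smoothed probabilities;
\item[(iii)] the E-step, that is, the coefficients in the expansion \eqref{eq:Q} of
\[
Q(\bt',\bt)=\mathbb E^{\bt}\bigl[\log f^{\bt'}(R_0,\dots,R_T,\bx_{0:T})\mid\bx_{0:T}\bigr].
\]
\end{enumerate}
For the truncated model, $\mathcal O(M^2(T+1)D^k)$ operations suffice. Both implied constants are absolute.
\end{theorem}

The probabilities computed in \cite{bln} are those of $(\bN_t,R_t)$ and $(R_{t-1},R_t)$, which are marginals of (ii). Since $(T+1)^{k+1}\le4T^{k+1}k^k$ for $T,k\ge1$, the theorem contains their bound $\mathcal O(M^2T^{k+1}k^k)$. It also contains the truncated bound $\mathcal O(M^2TD^kk^k)$, which they state without proof.

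\subsection{Existing methods}

Forward and backward recursions for hidden Markov models go back to Baum et al.\ \cite{baum}, and the general EM algorithm to Dempster, Laird and Rubin \cite{dempster}. Hamilton \cite{hamilton} and Kim \cite{kim} gave the corresponding methods for switching autoregressions in which the regimes of past observations play no part. For independent regimes, Janczura and Weron \cite{janczura} proposed an approximate method. The exact algorithms, the last-visit counters and the truncation are due to \cite{bln,lewis}, and counters of a different kind are used for hidden semi-Markov models \cite{yu}. Our recursions are those of \cite{bln}, rearranged on edges. The contribution here is their proof.

The device behind that proof is known in other settings. Chib \cite{chib} samples the hidden path of a Markov mixture backward from the filtered probabilities. Del Moral, Doucet and Singh \cite[Lemma 4.1]{dds} obtain a general backward representation by iterating a one-step relation, of which \eqref{eq:local} below is a finite version. In weighted automata the same reweighting is called weight pushing \cite{mohri}, and McEliece \cite{mceliece} gives an algebraic account of the forward-backward algorithm. We use the representation to establish the forward algorithm as well as the backward one. Nothing from these works is assumed.

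\section{The forward algorithm}\label{sec:fwd}

\subsection{The graph of counters}

Take as vertices all pairs $(\bn,i)\in\{1,\dots,D\}^k\times\mathcal S$, reachable or not, together with a root $o=((1,\dots,1),0)$. For each vertex $(\bn,i)$ and each \emph{label} $j\in\mathcal S$ there is an edge $e=(\bn,i,j)$, with tail $e^-=(\bn,i)$ and head $e^+=(\bn',j)$, where
\begin{equation}\label{eq:update}
n'_\ell=\begin{cases}1,&\ell=j,\\ \min(n_\ell+1,D),&\ell\ne j.\end{cases}
\end{equation}
The weight of this edge at time $t$ is
\[
w_t(e)=p_{ij}\,g_{t,j}(n_j).
\]

A \emph{path} is a sequence of edges $e_0,\dots,e_t$ with $e_0^-=o$ and $e_u^+=e_{u+1}^-$ for $u<t$. Exactly one edge with each label leaves each vertex, so paths correspond one-to-one to regime sequences. The counters start at $1$ and obey \eqref{eq:update}. (In the exact model $N_{u,\ell}\le u+1\le D$ for $u\le T$, so the cap does not affect them.) Hence, for $t\le T$, the path labelled $R_0,\dots,R_t$ is $E_0,\dots,E_t$.

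\begin{lemma}\label{lem:prod}
If $t\le T$ and $e_0,\dots,e_t$ is the path labelled $r_0,\dots,r_t$, then
\[
f^{\bt}(r_0,\dots,r_t,\bx_{0:t})=\prod_{u=0}^t w_u(e_u).
\]
\end{lemma}

\begin{proof}
For the truncated model this is the definition. In the exact model, the factors $p_{ij}$ multiply to the probability of the regime sequence. Given that sequence, independence makes the density of the data a product over $j$ of the density of $Y^j$ at the times labelled $j$. For an i.i.d.\ process this is a product of marginal densities. For a Markov process it is the marginal density at the first of these times, multiplied by the transition densities across the gaps between them. In either case time $u$ contributes the factor $g$ that appears in $w_u(e_u)$.
\end{proof}

\subsection{The recursion and its meaning}

We place a unit mass at the root. At each step we spread the mass along the edges according to their weights, rescale the total to one, and pool what arrives at each vertex. We also note the share $\rho_t(e)$ that each edge contributed to its pool.

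\paragraph{Algorithm 1: The forward algorithm}
\begin{enumerate}
\item[Step 1.] Set $a_0(o)=1$, and $a_0(v)=0$ at all other vertices.
\item[Step 2.] For $t=0,\dots,T$, with the convention $0/0=0$, compute
\begin{align*}
c_t&=\sum_e a_t(e^-)w_t(e), & F_t(e)&=\frac{a_t(e^-)w_t(e)}{c_t},\\
a_{t+1}(v)&=\sum_{e:\,e^+=v}F_t(e), & \rho_t(e)&=\frac{F_t(e)}{a_{t+1}(e^+)}.
\end{align*}
\end{enumerate}

The \emph{backward walk from time $t$} retraces these shares. It draws a vertex $v_{t+1}$ from $a_{t+1}$. Then, for $u=t,\dots,0$, it chooses an edge $e_u$ entering $v_{u+1}$ with probability $\rho_u(e_u)$ and moves to $v_u=e_u^-$.

\begin{lemma}[The regime sequence is a backward walk]\label{lem:main}
Suppose $L(\bt)>0$ and $t\le T$. Then $f^{\bt}(\bx_{0:t})=c_0\cdots c_t>0$. Given $\bx_{0:t}$, the path $E_0,\dots,E_t$ has the same law as the edges $e_0,\dots,e_t$ of the backward walk from time $t$.
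\end{lemma}

\begin{proof}
Each denominator in Step 2 is a sum of nonnegative terms, one of which is the numerator. So, even when a denominator vanishes, every edge satisfies
\begin{equation}\label{eq:local}
a_u(e^-)\,w_u(e)=c_u\,\rho_u(e)\,a_{u+1}(e^+),
\end{equation}
both sides being $c_uF_u(e)$. Take the product in Lemma~\ref{lem:prod} and write the factor $a_0(e_0^-)=1$ in front of it. Applying \eqref{eq:local} for $u=0,\dots,t$ in turn carries this factor to the other end:
\begin{equation}\label{eq:main}
f^{\bt}(r_0,\dots,r_t,\bx_{0:t})
=c_0\cdots c_t\,\Bigl[\,\rho_0(e_0)\cdots\rho_t(e_t)\,a_{t+1}(e_t^+)\Bigr].
\end{equation}
The case $t=T$ shows that no $c_u$ is zero, since $L(\bt)>0$. Thus each $a_u$ sums to one, and $\rho_u$ sums to one over the edges entering any vertex where $a_{u+1}>0$. Also $\rho_u(e)>0$ implies $a_u(e^-)>0$. The walk therefore visits only vertices of positive mass, so it is well defined and ends at $o$. Its edges form a path, and the bracket in \eqref{eq:main} is the probability of that path.

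The brackets consequently sum to one. Summing \eqref{eq:main} over paths gives the first claim, and dividing \eqref{eq:main} by this sum gives the second.
\end{proof}

\begin{corollary}\label{cor:fwd}
We have $\log L(\bt)=\sum_{t=0}^T\log c_t$ and, for $e=(\bn,i,j)$,
\[
\mathbb P^{\bt}(E_t=e\mid\bx_{0:t})=F_t(e),\qquad
\mathbb P^{\bt}(E_t=e\mid\bx_{0:t-1})=a_t(e^-)\,p_{ij}.
\]
\end{corollary}

\begin{proof}
The first formula is immediate from Lemma~\ref{lem:main}. The walk from time $t$ first crosses $e$ with probability $a_{t+1}(e^+)\rho_t(e)=F_t(e)$, which gives the second. For the third, $E_t^-$ has law $a_t$ given $\bx_{0:t-1}$: it is the starting vertex of the walk from time $t-1$, or the root if $t=0$. Given the past, the next label is $j$ with probability $p_{ij}$.
\end{proof}

Algorithm 1 is already normalised against underflow. The unnormalised forward variables of \cite{bln} are $c_0\cdots c_t\sum_iF_t(\bn,i,j)$.

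\section{The backward algorithm}\label{sec:bwd}

By Lemma~\ref{lem:main}, smoothing amounts to following the distribution of the walk from time $T$.

\paragraph{Algorithm 2: The backward algorithm}
\begin{enumerate}
\item[Step 1.] Set $b_{T+1}=a_{T+1}$.
\item[Step 2.] For $t=T,\dots,0$, compute
\[
\gamma_t(e)=b_{t+1}(e^+)\,\rho_t(e),\qquad b_t(v)=\sum_{e:\,e^-=v}\gamma_t(e).
\]
\end{enumerate}

\begin{corollary}\label{cor:bwd}
For all $t\le T$ and all edges $e$, $\mathbb P^{\bt}(E_t=e\mid\bx_{0:T})=\gamma_t(e)$.
\end{corollary}

\begin{proof}
In the walk from time $T$, the vertex $v_{T+1}$ has law $b_{T+1}$. Whenever $v_{t+1}$ has law $b_{t+1}$, the edge $e_t$ has law $\gamma_t$, and its tail $v_t$ has law $b_t$.
\end{proof}

\begin{lemma}\label{lem:cost}
Algorithms 1 and 2 take $\mathcal O(M^2(T+1)D^k)$ operations.
\end{lemma}

\begin{proof}
There are $M(MD^k+1)$ edges. The vector $\bn'$ in \eqref{eq:update} depends only on $(\bn,j)$, so the heads can be tabulated once with $\mathcal O(kMD^k)$ operations, and $k\le M$. Each time step then takes a bounded number of sweeps through the edges. In particular, all the vertex sums are formed in one sweep, by adding each edge's term to a running total at its head or tail.
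\end{proof}

\section{The EM algorithm}\label{sec:em}

\subsection{The E-step}

Take logarithms in Lemma~\ref{lem:prod} under the parameters $\bt'$, and average using Corollary~\ref{cor:bwd} under $\bt$. With terms of weight zero omitted, this gives
\begin{align}
Q(\bt',\bt)&=\sum_{t=0}^T\sum_e\gamma_t(e)\log w'_t(e)\nonumber\\
&=\sum_{i=0}^M\sum_{j=1}^M\eta_{ij}\log p'_{ij}
+\sum_{j=1}^M\sum_{t=0}^T\sum_{m=1}^D\omega_{t,j,m}\log g'_{t,j}(m),\label{eq:Q}
\end{align}
where primes indicate evaluation at $\bt'$ and
\[
\eta_{ij}=\sum_{t}\sum_{\bn}\gamma_t(\bn,i,j),\qquad
\omega_{t,j,m}=\sum_{(\bn,i):\,n_j=m}\gamma_t(\bn,i,j).
\]

\begin{proof}[Proof of Theorem~\ref{thm}]
Corollaries~\ref{cor:fwd} and~\ref{cor:bwd} give (i) and (ii), and \eqref{eq:Q} gives (iii). The prediction probabilities and the coefficients $\eta$ and $\omega$ need one further sweep per time step. Lemma~\ref{lem:cost} therefore bounds the total cost, with $D=T+1$ for the exact model.
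\end{proof}

\subsection{The M-step}\label{sec:mstep}

For completeness we also recover the updates of \cite[Sections 4.2--4.3]{bln}. As there, the maximisation is not included in the operation count. Suppose that the regimes have separate parameters and that $\boldsymbol\pi$ is either fixed or free. Then \eqref{eq:Q} can be maximised one row of transition probabilities, and one regime, at a time. Rows and regimes of total weight zero can be left unchanged. Gibbs' inequality gives
\[
\widehat p_{ij}=\eta_{ij}\Big/\sum_{\ell}\eta_{i\ell},
\]
and the row $i=0$ updates $\boldsymbol\pi$ if it is free.

Now fix a regime $j$ and drop it from the notation. Sums below run over the pairs $(t,m)$ with $\omega=\omega_{t,j,m}>0$, and $W=\sum\omega$. Shifts $q$ are known, AR(1) regimes are stationary with $|\phi|<1$, and truncation uses the stationary density.

Three types of regime have the same form: up to a factor free of parameters, $g_{t,j}(m)$ is the $\mathrm N(\alpha z,\sigma^2\kappa)$ density at a point $y$. For a normal regime, $y=x_t$ and $z=\kappa=1$. For a shifted log-normal regime, $y=\log(x_t-q)$ and $z=\kappa=1$. For an AR(1) regime with $\phi$ fixed, iterating the autoregression $m$ times gives
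\[
y=x_t-\phi^mx_{t-m},\qquad z=\frac{1-\phi^m}{1-\phi},\qquad \kappa=\frac{1-\phi^{2m}}{1-\phi^2},
\]
where $\phi^m$ and $\phi^{2m}$ are read as $0$ if $g_{t,j}(m)$ is the stationary density.

\begin{corollary}
For these three types, provided $\widehat\sigma^2>0$, the updates are
\[
\widehat\alpha=\frac{\sum\omega zy/\kappa}{\sum\omega z^2/\kappa},\qquad
\widehat\sigma^2=\frac1W\sum\frac{\omega\,(y-\widehat\alpha z)^2}{\kappa}.
\]
In the AR(1) case these depend on $\phi$, which is updated by minimising $W\log\widehat\sigma^2+\sum\omega\log\kappa$ over $(-1,1)$.

For a shifted Gamma regime with shape $\mu$ and scale $\beta$, put $y=x_t-q>0$ and $\bar y=\sum\omega y/W$. Then $\widehat\beta=\bar y/\mu$, and $\mu$ is updated by maximising
\[
(\mu-1)\sum\omega\log y-W\bigl(\mu\log(\bar y/\mu)+\mu+\log\Gamma(\mu)\bigr).
\]
\end{corollary}

\begin{proof}
Up to a constant, the regime's contribution to \eqref{eq:Q} is, respectively,
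\[
-\frac12\sum\omega\Bigl(\log(\sigma^2\kappa)+\frac{(y-\alpha z)^2}{\sigma^2\kappa}\Bigr)
\]
or
\[
(\mu-1)\sum\omega\log y-W\Bigl(\mu\log\beta+\frac{\bar y}{\beta}+\log\Gamma(\mu)\Bigr).
\]
The first is a concave quadratic in $\alpha$ with maximum at $\widehat\alpha$. For $A>0$, the function $s\mapsto\log s+A/s$ is least at $s=A$, which gives both $\widehat\sigma^2$ and $\widehat\beta$. Substituting these values leaves the stated functions of $\phi$ and $\mu$.
\end{proof}

\section{Conclusions}\label{sec:conc}

The exact algorithms of Bean, Lewis and Nguyen follow from two observations. The joint density of regimes and data is a product of weights along a path in a graph with $\mathcal O(M^2D^k)$ edges. The forward recursion rewrites that product, in \eqref{eq:main}, as a constant times the probability of a backward walk. The constant is the likelihood, the first step of the walk gives the filter, and its successive steps give the smoother and the E-step.

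The same argument covers $k=M$, arbitrary Markov regimes with densities, and transition probabilities or densities that vanish. It also shows that one run of the walk from time $T$ is an exact sample of the whole regime sequence given the data.

\end{document}
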